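# Multi-User Blind Symmetric Private Information Retrieval from Too Few Coded Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-user blind symmetric private information retrieval, $M$ users each supply one index of a file, and user $m$ hides its index from any $T_m$ servers. The $N$ servers hold $X$-secure $(N,K+X)$ MDS coded data; $B$ may be Byzantine and $U$ unresponsive. Put $N_*=N-K-X-2B-U+1$ and $T_1+\dots+T_M=eN_*+r$ with $0\le r<N_*$. The scheme of Zhu, Yan and Tang requires $e=0$. We study $e\ge1$, for separately encoded files, zero-error decoding, $n$-valued indices and $1\le T_m\le\min\{N_*,N-2B-U-1\}$. For fixed $N$, the capacity $C$ equals $n^{-e}$ up to a factor polynomial in $M$. If all $T_m=1$, then as $n\to\infty$, $n^eC$ tends to $(N_*-r)/(N-U)$ for $r\ge1$ and to $(N_*+K-1)/(N-U)$ for $r=0$. The scheme shares each index in a noncommutative group, so that exponentially many partial answers can be aligned in the same download.

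**Index Terms:** Private information retrieval, blind privacy, MDS coded storage, capacity, interference alignment.

## I. Introduction

Private information retrieval (PIR) lets a user fetch a file without telling the servers which one [2]. For long files, efficiency is measured by the ratio of file size to download, whose supremum is the capacity [3].

Lu, Jia and Jafar [4] introduced a version in which the address of the file is split among $M$ users who do not communicate. Zhu, Yan and Tang [1] extended it to MDS coded storage with faulty servers, and achieved the rate

$$1-\frac{K+X+T+2B-1}{N-U}=\frac{N_*-T}{N-U},\qquad T=T_1+\dots+T_M. \tag{1}$$

Each user thus consumes $T_m$ servers, and the scheme stops working at $T=N_*$. We ask what retrieval costs when the servers are fixed and the number of users keeps growing.

Suppose that files are encoded separately, decoding is error-free, each index takes $n$ values, and $1\le T_m\le\min\{N_*,N-2B-U-1\}$. Write $T=eN_*+r$ with $e\ge1$ and $0\le r<N_*$. We prove the following.

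- **Formula (1) wraps around.** If all $T_m=1$ and $r\ge1$, the capacity is asymptotic, as $n\to\infty$, to $n^{-e}$ times (1) with $T$ replaced by $r$. If $r=0$, the numerator is $N_*+K-1$.
- **The exponent is exact for many users, with or without collusion.** For fixed $N$ and every $n\ge2$, the capacity is $n^{-e}$ up to a factor polynomial in $M$. With two replicated servers and one-bit indices, the optimal download is $F^{1/2+o(1)}$ file lengths, where $F=2^M$. The best published protocol we know for this case gives about $F^{0.73}$ [6], [7].

We also determine the capacity for unequal index ranges, up to a factor depending only on $N$ and $M$.

The main contribution is the scheme. Classical protocols for replicated data [2], [5] reach the order $n^{-e}$ for fixed $M$, but a server returns a separate array for each of the $\binom Me$ sets of $e$ users. We label the blocks of a file by words in partly commuting letters, so that the arrays needed by different blocks overlap almost completely.

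Section II gives the model, Section III the scheme, and Section IV the converse and the capacity results. Section V compares with earlier work, and Section VI concludes. The privacy of the main scheme is proved in the Appendix.

We write $[a]=\{1,\dots,a\}$, $[a:b]=\{a,\dots,b\}$ and $A_\Gamma=(A_j)_{j\in\Gamma}$. Entropies are in $q$-ary units.

## II. System Model

The database $\mathcal W$ consists of $F=F_1\cdots F_M$ independent uniform files $W^f\in\mathbb F_q^L$, indexed by $f\in[F_1]\times\dots\times[F_M]$. Server $j$ stores $Y_j=(Y_j^f)_f$, where $H(Y_j^f)=L/K$. Any $X$ shares of a file are independent of it, and any $K+X$ determine it. As in the construction of [1], files are encoded separately: the tuples $(W^f,Y^f_{[N]})$ are independent over $f$.

User $m$ has a uniform index $\theta_m$ and private randomness $Z_m$, from which it computes a query $Q_j^m$ for each server $j$. The servers hold arbitrarily correlated randomness $\widetilde Z=(\widetilde Z_j)_j$. The variables $(\mathcal W,Y_{[N]})$, $\widetilde Z$, and all $\theta_m$ and $Z_m$ are mutually independent. The prescribed answer $A_j$ is a function of $(Q_j^m)_m$, $Y_j$ and $\widetilde Z_j$. With $\theta=(\theta_1,\dots,\theta_M)$, we require:

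- **Correctness.** Each user recovers $W^\theta$ without error whenever at most $U$ answers are missing and at most $B$ others are replaced arbitrarily.
- **User privacy.** $I(Q^m_G;\theta_m)=0$ whenever $|G|\le T_m$.
- **Blind and server privacy.** For every $m$,

$$I\big(A_{[N]};\,\mathcal W,(\theta_{m'})_{m'\ne m}\,\big|\,\theta_m,Z_m,W^\theta\big)=0. \tag{2}$$

Condition (2) is the conditional form treated in the appendix of [1]. As there, it concerns the prescribed answers: Byzantine servers may corrupt answers, but are not modeled as leaking secrets.

The download is $D=\max_{|\mathcal U|=U}\sum_{j\notin\mathcal U}H(A_j)$. The capacity $C$ is the supremum of $L/D$ over all $q$, $L$, storage codes and schemes. Throughout,

$$N_0=N-2B-U,\qquad N_*=N_0-K-X+1\ge1,\qquad 1\le T_m<N_0 .$$

A *quorum* is a set of $N_0$ servers. The following standard argument reduces correctness to quorums.

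**Lemma 1.** *In a correct scheme, for every quorum $\mathcal H$, the file $W^\theta$ is a function of $A_{\mathcal H}$, $\theta$ and the queries. Conversely, a scheme is correct if $W^\theta$ is a function of $A_{\mathcal H}$ for every quorum $\mathcal H$.*

*Proof.* Fix all indices and user randomness. Suppose that two realizations of the storage and server randomness give the same $A_{\mathcal H}$. Split the other servers into sets of sizes $B$, $B$ and $U$. Erase the last set, and corrupt the first set in one realization and the second set in the other. The received answers can be made equal, so the desired files are equal.

Conversely, let the decoder discard at most $B$ responsive servers so that all quorums among the remaining responsive servers decode to one value. Discarding the Byzantine servers is one such choice. Every such choice leaves an honest quorum, so the value is correct. ∎

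## III. A Scheme Based on Noncommutative Sharing

In this section $F_m=n\ge2$ and $T_m\le N_*$ for all $m$, and we identify $[n]$ with $\mathbb Z_n$. Write $T=eN_*+r$ with $0\le r<N_*$, and assume $e\ge1$. Note that $e\le M$. Set

$$\lambda=\begin{cases}N_*-r,& r\ge1,\\ N_*+K-1,& r=0.\end{cases} \tag{3}$$

All server randomness in the scheme is common to the $N$ servers.

### A. Public Parameters

Let $\kappa=\max\{K,\lambda\}$ and $q\ge N+\kappa$. Fix distinct field elements $\alpha_j$ for $j\in[N]$ and $\beta_u$ for $u\in\mathbb Z_\kappa$.

User $m$ owns the letters $x_{m,i}$, $i\in\mathbb Z_n$. Letters of different users commute, and there are no other relations. A *word* is therefore an $M$-tuple of strings, and its length is their total length. Let $\mathcal R_l$ be the $\mathbb F_q$-space whose basis is the set of words of length $l$. Its dimension $d_l$ satisfies

$$d_l=\binom{l+M-1}{M-1}n^l,\qquad\text{so}\qquad \lim_{k\to\infty}\frac{d_{k+s}}{d_k}=n^s. \tag{4}$$

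Put $x_f=x_{1,f_1}\cdots x_{M,f_M}$. The map $(f,b)\mapsto x_fb$, with $b$ a word, is injective.

Take a central indeterminate $t_G$ for each $G\subseteq[N]$ with $|G|\in\{T_1,\dots,T_M\}$. An exponent vector $\mathbf a=(a_G)$ has degree $|\mathbf a|=\sum_Ga_G$, and *load* $\ell_j(\mathbf a)=\sum_{G\ni j}a_G$ at server $j$. Consider the sums

$$\Lambda=\sum_{|\mathbf a|\le M}\Lambda[\mathbf a]\,t^{\mathbf a},\qquad \Lambda[\mathbf 0]=1,\quad \Lambda[\mathbf a]\in\mathcal R_{|\mathbf a|},$$

multiplied with terms of degree above $M$ discarded. They form a finite group $\mathfrak G$, since $\Lambda-1$ is nilpotent.

Let $\mathfrak G_m$ be the subgroup that uses only the letters of user $m$ and the $t_G$ with $|G|=T_m$. Elements of different $\mathfrak G_m$ commute. Let $\pi_j$ be the endomorphism of $\mathfrak G$ that sets $t_G=0$ whenever $j\notin G$.

### B. Secure Storage Code

Fix $k\ge0$. Each file consists of $d_k$ blocks, one for each word of length $k$. A block is a $\lambda\times K$ array $w=(w_{i,s})$, so $L=\lambda Kd_k$.

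Blocks are encoded independently by Lagrange encoding, as in [1]. For $i\in[\lambda]$, choose $\varphi_i$ uniformly among the polynomials of degree less than $K+X$ with $\varphi_i(\beta_{i+s})=w_{i,s}$ for all $s\in[K]$. Server $j$ stores $y_j=(\varphi_i(\alpha_j))_{i\in[\lambda]}$. Any $X$ shares are uniform given $w$, and any $K+X$ shares determine all the $\varphi_i$ linearly.

**Lemma 2.** *There are $K\times\lambda$ matrices $\mathbf P_{\mathcal E,j}$, for $\mathcal E\subseteq[N]$ with $|\mathcal E|\le r$, and $\lambda K\times K$ matrices $\mathbf R_{\mathcal H,j}$, for quorums $\mathcal H$, such that $\mathbf P_{\mathcal E,j}=0$ for $j\in\mathcal E$ and*

$$\sum_{j\in\mathcal H}\mathbf R_{\mathcal H,j}\mathbf P_{\mathcal E,j}\,y_j=w .$$

*Proof.* We define polynomials $p_1,\dots,p_K$ of degree less than $N_0$ and set $\mathbf P_{\mathcal E,j}y_j=(p_s(\alpha_j))_{s\in[K]}$. If $r\ge1$, follow [1] and take

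$$p_s(\alpha)=\sum_{i\in[\lambda]}\varphi_i(\alpha)\prod_{i'\ne i}\frac{\alpha-\beta_{i'+s}}{\beta_{i+s}-\beta_{i'+s}}\prod_{l\in\mathcal E}\frac{\alpha-\alpha_l}{\beta_{i+s}-\alpha_l}.$$

The degree is at most $(K+X-1)+(\lambda-1)+r=N_0-1$, and $p_s(\beta_{i+s})=w_{i,s}$. Interpolation from $\mathcal H$ thus recovers $w$ by a rule independent of $\mathcal E$.

If $r=0$, then $\mathcal E=\emptyset$ and $\kappa=\lambda=N_0-X$. Take

$$p_s(\alpha)=\sum_{i\in[\lambda]}\beta_i^{\,s-1}\varphi_i(\alpha)\prod_{u\in\mathbb Z_\kappa\setminus(i+[K])}(\alpha-\beta_u),$$

of degree at most $(K+X-1)+(\lambda-K)=N_0-1$. At $\alpha=\beta_u$, only the $K$ rows with $u\in i+[K]$ contribute. The values $p_1(\beta_u),\dots,p_K(\beta_u)$ form a Vandermonde system in nonzero multiples of the data symbols $\varphi_i(\beta_u)$ of those rows. Solving it for each $u$ recovers $w$. ∎

Let

$$\mathcal I=\Big\{\mathbf a:\ |\mathbf a|=M,\ \sum_j\ell_j(\mathbf a)=T\Big\}.$$

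For $\mathbf a\in\mathcal I$, let $\mathcal E(\mathbf a)=\{j:\ell_j(\mathbf a)>e\}$ if this set has at most $r$ elements, and let $\mathcal E(\mathbf a)=\emptyset$ otherwise.

**Lemma 3.** *For each quorum $\mathcal H$ and each $\mathbf a\in\mathcal I$, there are matrices with $\sum_{j\in\mathcal H}\mathbf C_{\mathcal H,\mathbf a,j}\,y_j=w$ such that*

$$\mathbf C_{\mathcal H,\mathbf a,j}=0\ \text{ if }\ell_j(\mathbf a)>e,\qquad \mathbf C_{\mathcal H,\mathbf a,j}=\mathbf R_{\mathcal H,j}\mathbf P_{\mathcal E(\mathbf a),j}\ \text{ if }\ell_j(\mathbf a)=e.$$

*Proof.* If at most $r$ loads exceed $e$, apply Lemma 2. Otherwise fewer than $N_*$ loads are at least $e$, since the total load is $eN_*+r$. Then $\mathcal H$ contains $N_0-N_*+1=K+X$ servers of load less than $e$. Fix the prescribed matrices. The difference between $w$ and their contribution is linear in the $\varphi_i$, hence linear in the shares of these $K+X$ servers. This defines the remaining matrices. ∎

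### C. Queries

User $m$ draws $\Lambda_m$ uniformly from the elements of $\mathfrak G_m$ that become $1+x_{m,\theta_m}$ when every $t_G$ is set to $1$. It sends server $j$ the pair

$$\Omega_{m,j}=\Lambda_m\,(\pi_j\Lambda_m)^{-1}\qquad\text{and}\qquad \sigma_{m,j}.$$

Here $\sigma_{m,j}$ is the share at $\alpha_j$ in a fresh degree-$T_m$ Shamir sharing [8] of the coefficients of $\Lambda_m$, with the secret at $\beta_0$.

Put $\Lambda=\Lambda_1\cdots\Lambda_M$ and $\Omega_j=\Omega_{1,j}\cdots\Omega_{M,j}$. Server $j$ can compute $\Omega_j$. Let $\mathcal J_j$ be the set of exponent vectors supported on sets $G$ that contain $j$.

**Lemma 4.** *For every $j$ and every $\mathbf a$ with $|\mathbf a|\le M$,*

$$\Lambda[\mathbf a]=\sum_{\mathbf c\in\mathcal J_j,\ \mathbf c\le\mathbf a}\Omega_j[\mathbf a-\mathbf c]\,\Lambda[\mathbf c], \tag{5}$$

*and each $\mathbf c$ in this sum has $|\mathbf c|\le\ell_j(\mathbf a)$. Moreover,*

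$$\sum_{\mathbf a\in\mathcal I}\Lambda[\mathbf a]=x_\theta. \tag{6}$$

*Proof.* Since different users commute, $\Lambda=\Omega_j\cdot\pi_j\Lambda$. Comparing coefficients gives (5), and $|\mathbf c|=\ell_j(\mathbf c)\le\ell_j(\mathbf a)$.

For (6), substitute $t_G=z^{|G|}$. This sends $t^{\mathbf a}$ to $z^{\sum_j\ell_j(\mathbf a)}$ and $\Lambda_m$ to $1+z^{T_m}x_{m,\theta_m}$. The length-$M$ part of the product is $z^Tx_\theta$. Its coefficient of $z^T$ gives (6). ∎

### D. Example for Illustration

Take $N=2$, $M=3$, $K=T_m=1$ and $X=B=U=0$, so that $e=r=\lambda=1$. We ignore (2) in this example. Regard the database as a linear form $w$ on $\mathcal R_{k+3}$, where $w(x_fb)$ is block $b$ of file $f$. With the variables $t_{\{1\}},t_{\{2\}}$, Lemma 4 gives

$$x_\theta=\Lambda[0,3]+\Lambda[1,2]+\Lambda[2,1]+\Lambda[3,0],$$

$$\Lambda[0,3]+\Lambda[1,2]=\big(\Omega_1[0,3]+\Omega_1[1,2]\big)+\Omega_1[0,2]\,\Lambda[1,0].$$

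Server 1 returns two linear forms: $b\mapsto w\big((\Omega_1[0,3]+\Omega_1[1,2])b\big)$ on $\mathcal R_k$, and $v\mapsto w(\Omega_1[0,2]v)$ on $\mathcal R_{k+1}$. A decoder that knows $\Lambda$ evaluates the second at $v=\Lambda[1,0]b$. Server 2 handles the other two terms in the same way.

Per file symbol, each server sends

$$\frac{d_k+d_{k+1}}{d_k}=1+\frac{k+3}{k+1}\,n$$

symbols. At $k=0$ this is $3n+1$, the answer length of the cube scheme in [2]. As $k$ grows it tends to $n+1$. The reason is that a typical long word can be written with a letter of any of the three users in front, so one downloaded symbol serves three blocks.

### E. General Construction

*Step 1: Shifts.* The servers share a uniform $\tau\in\mathbb Z_n^M$ and rename $x_{m,i}$ as $x_{m,i+\tau_m}$ in all queries. The renamed queries are valid queries for $\eta=\theta+\tau$. From now on, $\Lambda_m$, $\Omega_{m,j}$ and $\sigma_{m,j}$ denote the renamed objects, so (6) holds with $x_\eta$ on the right.

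Server $j$ sends the *header* $(\sigma_{m,j})_m$. Since $T_m<N_0$, the headers of a quorum determine every $\Lambda_m$.

Define linear maps $w$ and $y_j$ on $\mathcal R_{k+M}$ as follows. At the word $x_{f+\tau}b$, their values are block $b$ of file $f$ and its $j$-th share. At all other words they vanish. The desired blocks are $w(x_\eta b)$.

*Step 2: Tables.* A linear map is transmitted as the table of its values on words. For a quorum $\mathcal H\ni j$ and $\mathbf c\in\mathcal J_j$, server $j$ can compute

$$g_{\mathcal H,j,\mathbf c}(v)=\sum_{\mathbf a\in\mathcal I,\ \mathbf a\ge\mathbf c}\mathbf C_{\mathcal H,\mathbf a,j}\,y_j\big(\Omega_j[\mathbf a-\mathbf c]\,v\big),\qquad v\in\mathcal R_{k+|\mathbf c|}.$$

This map vanishes if $|\mathbf c|>e$. By (6), Lemma 3 and (5), for $b\in\mathcal R_k$,

$$w(x_\eta b)=\sum_{\mathbf a\in\mathcal I}\sum_{j\in\mathcal H}\mathbf C_{\mathcal H,\mathbf a,j}\,y_j(\Lambda[\mathbf a]b)=\sum_{j\in\mathcal H}\ \sum_{\mathbf c\in\mathcal J_j,\,|\mathbf c|\le e}g_{\mathcal H,j,\mathbf c}(\Lambda[\mathbf c]b). \tag{7}$$

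When $|\mathbf c|=e$, only terms with $\ell_j(\mathbf a)=e$ contribute. Hence $g_{\mathcal H,j,\mathbf c}=\mathbf R_{\mathcal H,j}\,g_{j,\mathbf c}$, where

$$g_{j,\mathbf c}(v)=\sum_{\mathbf a':\ \ell_j(\mathbf a')=0,\ \mathbf a'+\mathbf c\in\mathcal I}\mathbf P_{\mathcal E(\mathbf a'+\mathbf c),j}\,y_j\big(\Omega_j[\mathbf a']\,v\big)\in\mathbb F_q^K .$$

We call $g_{j,\mathbf c}$ a *main table*. It does not depend on $\mathcal H$, and its formula depends on $\mathbf c$ only through the loads of $\mathbf c$. The number of different formulas at one server is at most

$$\gamma=\begin{cases}1,&\text{if all }T_m=1,\text{ or if }r=0\text{ and all }T_m\text{ are equal},\\(e+1)^{N-1},&\text{otherwise.}\end{cases} \tag{8}$$

Indeed, the loads of $\mathbf c$ lie in $[0:e]$, and $\ell_j(\mathbf c)=e$. If all $T_m=1$, there is only one $\mathbf c$. If $r=0$ and all $T_m$ are equal, then $\mathcal E(\cdot)$ is always empty and $\mathcal I$ contains every vector of degree $M$.

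Server $j$ sends one main table per formula, and all tables $g_{\mathcal H,j,\mathbf c}$ with $|\mathbf c|<e$. It adds an independent uniform pad to every entry.

*Step 3: Removing the pads.* Let

$$\mathcal V=\bigoplus_{|\mathbf c|\le e}t^{\mathbf c}\,\mathcal R_{k+|\mathbf c|}=\mathcal V^-\oplus\mathcal V^+,$$

where $\mathcal V^+$ collects the summands with $|\mathbf c|=e$. Since $e\ge1$, we have $\mathcal R_k\subseteq\mathcal V^-$. The group $\mathfrak G$ acts on $\mathcal V$ by left multiplication, with $t$-degrees above $e$ discarded. It fixes $\mathcal V^+$ pointwise.

The rest of this step is done for each quorum $\mathcal H$ with fresh randomness. Define a linear map $g:\mathcal V\to\mathbb F_q^{\lambda K}$ by

$$g(t^{\mathbf c}v)=\sum_{j\in\mathcal H:\ \mathbf c\in\mathcal J_j}g_{\mathcal H,j,\mathbf c}(v).$$

Then (7) says that $w(x_\eta b)=g(\Lambda b)$. From the padded tables of $\mathcal H$, a user obtains $g+\psi_0$. The linear map $\psi_0$ depends only on the pads, so every server knows it.

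The servers draw linear maps $\psi_1,\dots,\psi_M:\mathcal V\to\mathbb F_q^{\lambda K}$ independently and uniformly, subject to two conditions: all agree with $\psi_0$ on $\mathcal V^+$, and $\psi_M$ vanishes on $\mathcal R_k$. Put

$$\delta_m(v)=\psi_{m-1}(\Lambda_mv)-\psi_m(v).$$

Each $\delta_m$ vanishes on $\mathcal V^+$, so only its restriction to $\mathcal V^-$ must be delivered.

Write $\Lambda_m=\sum_{j\in\mathcal H}\mu_j\sigma_{m,j}$, with public interpolation coefficients $\mu_j$. Server $j\in\mathcal H$ computes $v\mapsto\mu_j\psi_{m-1}(\sigma_{m,j}v)$ on $\mathcal V^-$, and one designated server also subtracts $\psi_m$. The servers of $\mathcal H$ send these maps, masked by fresh uniform pads that sum to zero. Their sum is $\delta_m$.

*Step 4: Decoding.* For $b\in\mathcal R_k$, the sum $\sum_m\delta_m(\Lambda_{m+1}\cdots\Lambda_Mb)$ telescopes to $\psi_0(\Lambda b)$. Therefore

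$$w(x_\eta b)=(g+\psi_0)(\Lambda b)-\sum_{m=1}^M\delta_m(\Lambda_{m+1}\cdots\Lambda_Mb). \tag{9}$$

The right side is computed from the answers of $\mathcal H$ alone.

**Theorem 1.** *Let $F_m=n\ge2$ and $T_m\le N_*$ for all $m$, and let $e\ge1$. With $\lambda$ and $\gamma$ as in (3) and (8),*

$$C\ge\frac{\lambda}{(N-U)\,n^e}\cdot\frac1{\gamma+p(M)/n},\qquad p(M)=N\,2^{N+1}M^{2^N+1}.$$

*Proof.* Correctness follows from (9) and Lemma 1. Privacy is proved in the Appendix.

There are fewer than $2^N$ variables $t_G$, so $\dim\mathcal V^-\le e^{2^N}d_{k+e-1}$. For each of at most $2^N$ quorums, a server sends at most $\lambda K\dim\mathcal V^-$ symbols for the tables with $|\mathbf c|<e$, and at most $M\lambda K\dim\mathcal V^-$ symbols in Step 3. Its whole answer therefore has at most

$$\gamma Kd_{k+e}+2^N(M+1)\lambda K\,e^{2^N}d_{k+e-1}+h$$

symbols, where the header length $h$ does not depend on $k$. Divide by $L=\lambda Kd_k$ and let $k\to\infty$, using (4). The bound follows from $\lambda\le N$ and $e\le M$. ∎

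## IV. Converse and Capacity

### A. Converse

**Theorem 2.** *Let the $F_m$ be arbitrary. Choose sets $G_m\subseteq[N_*]$ with $|G_m|\le T_m$, and put $\Phi_j=\prod_{m:\,j\in G_m}F_m$. Then*

$$(N-U)\,C\le K\sum_{j=1}^{N_*}\frac1{\Phi_j}. \tag{10}$$

*If every $G_m$ is a singleton, then also*

$$(N-U)\,C\le\sum_{j=1}^{N_*-1}\frac1{\Phi_j}+\frac K{\Phi_{N_*}}. \tag{11}$$

*Proof.* Put $D_j=H(A_j)$. Split the quorum $[N_0]$ into $[N_*-1]$, the $K$-set $\Gamma=[N_*:N_*+K-1]$, and the remaining $X$-set $\mathcal X$. For each $f$,

$$L=I(W^f;Y^f_\Gamma\mid Y^f_{\mathcal X})\le H(Y_\Gamma^f\mid Y^f_{\mathcal X})\le\sum_{j\in\Gamma}H(Y_j^f\mid Y^f_{\mathcal X})\le L.$$

Equality holds throughout. Together with separate encoding, this shows that the shares $Y_j^f$, over all $j\in\Gamma$ and all $f$, are independent given $Y_{\mathcal X}$.

For each user $m$, construct query vectors $Q^m(i)$, $i\in[F_m]$, such that $Q^m(i)$ has the law of the queries given $\theta_m=i$, and $Q^m_{G_m}(i)$ is the same for all $i$. User privacy allows this: draw the common part first, and then extend it for each $i$. Take these families independent of one another and of the storage and server randomness.

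Let $A_j(f)$ be the answer of server $j$ to $(Q^m_j(f_m))_m$. Since $T_m\ge1$, it has entropy $D_j$. For $j\le N_*$, it does not depend on the coordinates $f_m$ with $j\in G_m$.

*Proof of (10).* Let $V$ consist of all the families, $\widetilde Z$, $Y_{\mathcal X}$ and $Y_{\Gamma\setminus\{N_*\}}$. By Lemma 1, $V$ and the answers $A_j(f)$, for $j\le N_*$ and all $f$, determine $\mathcal W$. Hence

$$\frac{FL}K\le H(\mathcal W\mid V)\le\sum_{j\le N_*}\frac F{\Phi_j}D_j. \tag{12}$$

*Proof of (11).* Let $S=\{m:G_m=\{N_*\}\}$. For each of the $\Phi_{N_*}$ values $u$ of $f_S$, let $W^u$, $Y_j^u$ and $A_j^u$ collect the files, shares and answers with $f_S=u$. Let $V_u$ consist of $\widetilde Z$, $Y_{\mathcal X}$, the families of the users outside $S$, and the vectors $Q^m(u_m)$ for $m\in S$.

Given $V_u$, the files $W^u$ are determined by $(A^u_{[N_*-1]},A^u_\Gamma)$, and also by $Y^u_\Gamma$. Moreover, the pairs $(Y_j^u,A_j^u)$, $j\in\Gamma$, are independent given $V_u$. Thus

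$$\begin{aligned}\frac{FL}{\Phi_{N_*}}=H(W^u\mid V_u)&\le\sum_{j<N_*}H(A_j^u)+I(Y_\Gamma^u;A_\Gamma^u\mid V_u)\\&\le\sum_{j<N_*}\frac{F\,D_j}{\Phi_j\Phi_{N_*}}+\sum_{j\in\Gamma}I(Y_j^u;A_j^u\mid V_u).\end{aligned}$$

The collection $A_j^u$ depends on $u$ only through $(Q_j^m(u_m))_{m\in S}$, whose law does not depend on $u$. So, for a fixed $u_0$,

$$I(Y_j^u;A_j^u\mid V_u)=I(Y_j^u;A_j^{u_0}\mid V_{u_0}).$$

The $Y_j^u$ are independent over $u$ given $V_{u_0}$. The right sides therefore sum over $u$ to at most $H(A_j^{u_0})\le FD_j/\Phi_{N_*}$. Summing the previous inequality over $u$ gives

$$L\le\sum_{j<N_*}\frac{D_j}{\Phi_j}+\sum_{j\in\Gamma}\frac{D_j}{\Phi_{N_*}}. \tag{13}$$

Finally, average (12) and (13) over all labelings of the servers. Each $D_j$ is replaced by $\frac1N\sum_iD_i\le D/(N-U)$, which gives (10) and (11). ∎

### B. Capacity for Equal Index Ranges

**Theorem 3.** *Let $F_m=n\ge2$ and $T_m\le N_*$ for all $m$. Write $T=eN_*+r$ with $e\ge1$ and $0\le r<N_*$.*

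1. *There is a constant $c$, depending only on $N$, such that*
$$(2M)^{-c}\,n^{-e}\le C\le K\,n^{-e}.$$
*In particular, if all $T_m$ equal $T_1$ and $M\to\infty$ with the other parameters fixed, then $C=F^{-T_1/N_*+o(1)}$.*

2. *If all $T_m=1$, then as $n\to\infty$,*
$$n^eC=O(1/n)+\begin{cases}1-\dfrac{K+X+r+2B-1}{N-U},&r\ge1,\\[2mm]1-\dfrac{X+2B}{N-U},&r=0.\end{cases}$$

3. *The formula for $r=0$ also holds when $K=1$ and all $T_m$ are equal.*

*Proof.* The lower bounds come from Theorem 1. For the upper bounds, take $G_1,\dots,G_M$ to be consecutive cyclic intervals in $[N_*]$ of lengths $T_1,\dots,T_M$. Then $r$ of the $\Phi_j$ equal $n^{e+1}$, and the others equal $n^e$. Relabel so that $\Phi_{N_*}$ is largest.

Inequality (10) gives parts 1 and 3. In part 2, inequality (11) bounds $(N-U)n^eC$ by $N_*-r+(r+K-1)/n$ if $r\ge1$, and by $N_*+K-1$ if $r=0$. ∎

*Remark 1.* In (1), one more colluding server costs the same as one more unit of $K$ or $X$. This equivalence ends at $T=N_*$. In the exponent $\lfloor T/N_*\rfloor$, collusion enters the numerator, while coding, security and faults enter the denominator.

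### C. Unequal Index Ranges

Here the classical method of [5] suffices to match the order of Theorem 2.

**Theorem 4.** *Let the $F_m$ be arbitrary and $1\le T_m<N_0$. Put*

$$\Phi=\max_{G_m\subseteq[N_*],\ |G_m|\le T_m}\ \min_{j\in[N_*]}\ \prod_{m:\,j\in G_m}F_m .$$

*Then $c'/\Phi\le C\le K/\Phi$, where $c'>0$ depends only on $N$ and $M$.*

*Proof.* The upper bound follows from (10). For the lower bound, use Lagrange storage with one row per file.

User $m$ writes the indicator vector of $\theta_m$ as a uniformly random sum $\sum_{|G|=T_m}z^{m,G}$ and gives $z^{m,G}$ to the servers outside $G$. This sharing is $T_m$-private [9], and

$$W^\theta=\sum_{G_1,\dots,G_M}\ \sum_fW^f\prod_mz^{m,G_m}_{f_m}.$$

Fix a quorum $\mathcal H$ and a tuple $(G_m)_m$. By the definition of $\Phi$, fewer than $N_*$ servers have $\prod_{m:j\in G_m}F_m>\Phi$. Express $W^f$ linearly in the shares of $K+X$ other servers of $\mathcal H$. Each such server $j$ sums locally over the coordinates $f_m$ with $j\notin G_m$, which leaves at most $\Phi$ terms. Thus each symbol of $W^\theta$ is a sum of $O_{N,M}(\Phi)$ products. Each product has at most $M+1$ factors, and each factor is known to a server of $\mathcal H$.

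Add uniform pads with sum zero to these products. It remains to reveal each padded product, and nothing else, with $O_M(1)$ symbols. We use the standard encoding of [10], by induction on the number of factors. Consider $a\Pi y+b$, where all servers know $a$ and $b$, $y$ is one factor, and $\Pi$ is the product of the others. If there are no others, the holder of $y$ sends the value. Otherwise draw uniform $\rho_1,\rho_2,\rho_3$ and reveal, recursively and with fresh randomness,

$$v_1=y+\rho_1,\quad v_2=a\Pi+\rho_2,\quad v_3=\rho_2y+\rho_3,\quad v_4=\rho_1a\Pi+\rho_1\rho_2-\rho_3-b.$$

The triple $(v_1,v_2,v_3)$ is uniform, and $v_1v_2-v_3-v_4=a\Pi y+b$. So the messages determine this value, and their law depends on nothing else.

Run the procedure independently for every quorum. Given the storage, indices and user randomness, the law of the answers depends only on $W^\theta$, which gives (2). Lemma 1 gives correctness, and $D=O_{N,M}(\Phi L)$. ∎

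## V. Related Work and Comparison

*Blind PIR.* The schemes of [1] and [4] require $T<N_*$. For two users and replicated storage, [4] shows that the asymptotic capacity under bounded latency is zero when $T\ge N$. Fosli, Ishai, Kolobov and Wootters [11] prove the analogous threshold for linear homomorphic secret sharing. Theorems 3 and 4 describe how the capacity decays beyond the threshold, with no linearity or latency assumption. The recent capacity results for coded Byzantine PIR in [12] concern one user.

*Simultaneous messages.* The closest techniques are those of Babai, Gál, Kimmel and Lokam [6] and of Beimel, Ishai and Kushilevitz [5]. For replicated data, the achievable exponent $\lfloor T/N\rfloor$ and the assignment of each product of shares to a lightly loaded server come from these papers. Inequality (10) adapts the counting argument of [6] to arbitrary queries and coded storage. Inequality (11) also uses the independence of $K$ coded servers, as Banawan and Ulukus do [13].

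Applied here, the protocol of [5] loses a factor $\binom Me$, which is exponential in $M$ when $e/M$ stays away from $0$ and $1$. Removing this factor yields both the leading constant and the many-user exponent in Theorem 3.

For $N=n=2$ and replicated storage, the comparable problem is the generalized addressing function over $\mathbb Z_2^M$. The published bounds we know are $\Omega(F^{1/2})$ [6] and Ambainis's $O(F^{0.73})$ [7]. Our download is $F^{1/2}\operatorname{polylog}F$ file lengths. This does not settle the one-bit addressing problem, because we use long files and long queries. The recent two-server protocols of Ball, Podolskii and Prior [14] are far cheaper, but there one client knows the whole address. Theorem 2 rules out such savings for independent users.

*Other ingredients.* Our queries are a noncommutative analogue of replicated secret sharing [9]. The use of nearly coinciding monomial spaces in (4) follows the idea of asymptotic interference alignment [15]. Random shifts and chained pads are standard in private simultaneous messages [16]. The case $r=0$ of Lemma 2 is a form of communication-efficient secret sharing [17].

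## VI. Conclusion

Under the assumptions of Theorem 3, each further $N_*$ units of total collusion cost one factor of the index range. For non-colluding servers, the remainder determines the leading constant for all $K$, $X$, $B$ and $U$. With collusion, we have found that constant only when $K=1$, $r=0$ and the thresholds are equal. The other constants remain open, as does the least server randomness needed to attain these rates.

## Appendix: Proof of Privacies

*User privacy.* Here we consider the queries before renaming. Fix $m$, a set $G$ of $T_m$ servers, and indices $i,i'$. Put

$$\Delta=(1+t_Gx_{m,i})^{-1}(1+t_Gx_{m,i'})\in\mathfrak G_m .$$

Setting all variables to $1$ is multiplicative modulo words longer than $M$. Hence $\Lambda_m\mapsto\Lambda_m\Delta$ is a bijection from the choices for index $i$ to the choices for index $i'$. For $j\in G$ we have $\pi_j\Delta=\Delta$, so

$$(\Lambda_m\Delta)\big(\pi_j(\Lambda_m\Delta)\big)^{-1}=\Lambda_m(\pi_j\Lambda_m)^{-1}.$$

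Thus $(\Omega_{m,j})_{j\in G}$ has the same law for both indices. The $T_m$ Shamir shares held by $G$ are uniform and independent of $(\Lambda_m,\theta_m)$. Therefore $I(Q_G^m;\theta_m)=0$.

*Blind and server privacy.* First fix the files, the storage, $\theta$, all user randomness and $\tau$. The headers are then fixed, and the other messages have the following law.

1. The padded tables of Step 2 are independent and uniform.
2. Condition on those tables, and hence on their pads. For each quorum, $\delta_1,\dots,\delta_{M-1}$ on $\mathcal V^-$, and $\delta_M$ on the summands with $0<|\mathbf c|<e$, are independent and uniform. This holds because each $\delta_m$ contains the fresh term $-\psi_m$.
3. The remaining values, those of $\delta_M$ on $\mathcal R_k$, are determined through (9) by the headers, the values in items 1 and 2, and $W^\theta$.
4. The messages of Step 3 are uniform subject to their sums $\delta_m$.

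So the conditional law of these messages depends only on the headers and $W^\theta$.

Now fix only the files, the storage, $\theta$ and $Z_m$. The parts of the headers that belong to different users are independent. The part of user $m$ is a function of $(\theta_m,Z_m,\tau_m)$. For $m'\ne m$, the part of user $m'$ is distributed as the Shamir shares of an honest query for the uniform index $\theta_{m'}+\tau_{m'}$, so its law does not depend on $\theta_{m'}$.

Hence the conditional law of $A_{[N]}$ depends only on $(\theta_m,Z_m,W^\theta)$, which proves (2). ∎
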